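\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Loss of Besov regularity of the posterior in an overcomplete wavelet dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse prior on a wavelet basis and a Poisson prior on all dilates and translates of the same wavelet are known to generate functions of the same Besov regularity. We show that their posteriors behave in opposite ways. We consider the white noise model, a Daubechies wavelet of any order $N\ge2$, and a symmetric unimodal coefficient distribution with polynomial tails. We measure regularity in $B^s_{p,q}$, where $s>(1/p-1/2)_+$ and $s$ is below the H\"older exponents of the prior and of the wavelet. The orthogonal posterior is consistent in this norm at every function in the support of the prior. If $p\ne2$, the overcomplete posterior is consistent only on a meagre subset of the same support. For a generic true function, along a subsequence of sample sizes, its draws have polynomially large norm even in a Besov space of lower smoothness. For $p=\infty$ and small $s$, the draws themselves diverge in the supremum norm. This divergence also occurs for Gaussian coefficients, if the expected number of atoms is finite and the variance at scale $a$ is $a^{-\alpha}$ with $\alpha<1$.
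\end{abstract}

\section{Introduction}

We consider Bayesian estimation of a function $f_0$ on the circle $\T=\R/\Z$ in the white noise model
\begin{equation}\label{eq:model}
dY(x)=f_0(x)\,dx+n^{-1/2}\,dW(x).
\end{equation}
There are two standard ways to express the belief that $f_0$ is a sparse combination of wavelets. The first is to put independent spike and slab priors on its coefficients in an orthonormal basis \cite{ASS98}. The second is to draw scales and locations from a Poisson process, so that every dilate and translate of the wavelet is available \cite{ASS00}. Priors of the second kind are translation invariant at fine scales, and they underlie the regression methods of \cite{CCL,WCT}.

Abramovich, Sapatinas and Silverman \cite{ASS98,ASS00} found the Besov spaces that contain draws from these priors when the coefficients are Gaussian. Bochkina \cite{Boch} treated general coefficient distributions, including those with polynomial tails; see also \cite{HJV}. The criteria for the two priors coincide. The purpose of such criteria is to guide the choice of a prior, in the expectation that a prior which lives on a Besov space can recover the functions of that space. Bochkina raises the question of the regularity \emph{a posteriori}, and leaves it open.

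In an orthonormal basis the expectation is well founded. Soft thresholding gives an estimate as smooth as the truth \cite{Don}, and heavy-tailed slabs give optimal estimators over Besov balls \cite{JS}. Spike and slab posteriors contract optimally in the supremum norm \cite{HRS,YRR} and adapt to local smoothness \cite{RR}. Heavy-tailed series priors are nearly optimal in the supremum norm too \cite{AC}. We know of no result in these norms for the overcomplete posterior.

The aim of this paper is to show that for the overcomplete prior the expectation is false. Take a Daubechies wavelet other than Haar's, a coefficient distribution such as Student's $t$, and the same hyperparameters in both priors. Let $p\ne2$, and let $s>(1/p-1/2)_+$ be below the H\"older exponents of the prior and the wavelet. The two priors have the same support in $B^s_{p,q}$. The orthogonal posterior is consistent in norm on all of it (Theorem~\ref{th:owt}). At a generic point of it, the overcomplete posterior loses a positive amount of smoothness along a subsequence of sample sizes (Theorem~\ref{th:cwt}). In particular, there are H\"older continuous $f_0$ for which the posterior draws have supremum norm larger than a power of $n$, although every draw from the prior is H\"older continuous (Corollary~\ref{cor:sup}).

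The reason is as follows. A finite difference of $\psi$ with a small step is a sum of a few atoms, but it oscillates rapidly across the whole support of $\psi$. It has rare high peaks that carry almost none of its energy. Remove the peaks and add the result to a typical function. The data cannot reveal the removal. The posterior explains the oscillation by a few atoms, and in doing so it puts the peaks back. The main difficulty is to show that no other small collection of atoms, with arbitrary real scales and locations and very large coefficients, can produce the oscillation without the peaks. This is Proposition~\ref{prop:rigid}.

We use several existing ideas. Inconsistency on a residual set goes back to Freedman \cite{Free}; see also \cite{DF}. The multifractality of Daubechies' functions was studied in \cite{DL}, and the infinite products that we use in \cite{FL}. Lemma~\ref{lem:indep} is a variant of local linear independence (see \cite{DGH}), and Lemma~\ref{lem:sing} is an elementary relative of the rigidity theorems in \cite{Hoch}. The comparison with the Bayesian joint law in Appendix~\ref{app:cwt} is a form of the planting argument \cite{ACO}.

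Section~\ref{sec:def} introduces the wavelets and the function spaces. Sections~\ref{sec:owt} and~\ref{sec:cwt} state the results for the orthogonal and the overcomplete prior, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Wavelet transform and Besov spaces}\label{sec:def}

\subsection{Daubechies wavelets}

Write $e(x)=e^{-2\pi ix}$ and $\hat f(\xi)=\int f(x)e(\xi x)\,dx$. Fix $N\ge2$. Let $Q(z)=\sum_{k=0}^{N-1}Q_kz^k$ be a real polynomial with $Q(1)=1$ and
\begin{equation}\label{eq:g}
g(x):=|Q(e(x))|^2=\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\pi x).
\end{equation}
The filter $((1+z)/2)^NQ(z)$ defines an orthonormal scaling function $\phi$ and wavelet $\psi$, both supported in $[0,2N-1]$ \cite[Chapter 6]{Dau}. Any choice of $Q$ is allowed, so the extremal phase and least asymmetric families are both covered. Fix $r\in(0,N)$ such that $\phi,\psi\in C^r$, and $a_0=2^{j_0}\ge4N$.

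For $\lambda=(a,b)\in[a_0,\infty)\times\T$, the \emph{atom} $\psi_\lambda$ is the periodisation of $a^{1/2}\psi(a(x-b))$. The atoms $\psi_{jk}=\psi_{(2^j,k2^{-j})}$, $j\ge j_0$, $0\le k<2^j$, and the periodised scaling functions $\phi_{j_0k}$ form an orthonormal basis of $L^2(\T)$.

\subsection{Besov spaces}

Let $f=\sum_ku_k\phi_{j_0k}+\sum_{j,k}w_{jk}\psi_{jk}$. For $0<s<r$ and $1\le p,q\le\infty$,
\[
\|f\|_{B^s_{p,q}}\asymp\|(u_k)_k\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|(w_{jk})_k\|_p\big)_{j\ge j_0}\Big\|_q ,
\]
see \cite{Mey}. We denote by $X^s_{p,q}$ the closed span of the basis in this norm. It is the whole of $B^s_{p,q}$ if $q<\infty$, and $X^s_{\infty,\infty}$ is the little H\"older--Zygmund space. If $s>(1/p-1/2)_+$, it embeds in $L^2$. A subset of a Banach space is \emph{residual} if it contains a countable intersection of dense open sets, and \emph{meagre} if its complement is residual.

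\subsection{Multifractal exponents}

Let $c_j=(c_{j,k})_k$ be the coefficient sequence of the polynomial $\prod_{i=0}^{j-1}Q(z^{2^i})$. Put
\[
P(p)=\lim_{j\to\infty}j^{-1}\log_2\|c_j\|_p^p,\qquad
P_\infty=\lim_{j\to\infty}j^{-1}\log_2\|c_j\|_\infty=\lim_{p\to\infty}P(p)/p .
\]
By Lemma~\ref{lem:mat}, these limits exist and $P$ is differentiable and strictly convex. Hence, for $p\neq2$, the exponents
\[
\delta_p=\frac{P(p)-P(2)-(p-2)P'(2)}{p},\qquad \delta_\infty=P_\infty-P'(2)
\]
are positive. They govern the loss of regularity.

\section{Orthogonal wavelet transform}\label{sec:owt}

\subsection{Assumptions on the prior}

Both priors are specified by a distribution $H$ and by
\[
\mu(a)=C_\mu a^{-\beta},\qquad \tau(a)^2=C_\tau a^{-\alpha},\qquad \alpha,\beta\ge0,\quad C_\mu,C_\tau>0 .
\]

\noindent\textbf{Assumption H.} \emph{$H$ has a positive even density $h$, non-increasing on $[0,\infty)$, and $1-H(x)=O(x^{-\ell})$ as $x\to\infty$ for some $\ell>0$.}

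\medskip
Define
\[
s_0=\min\Big\{r,\ \frac{\alpha-1}2-\frac{1-\beta}{\ell}\Big\}\quad\text{if }\beta\le1,\qquad s_0=r\quad\text{if }\beta>1 .
\]
The second term in the minimum is the H\"older exponent found in \cite{Boch} for polynomial tails.

Under the \emph{orthogonal prior} $\Pi^{\rm o}$, all coefficients are independent and $u_k\sim N(0,1)$. The coefficient $w_{jk}$ has distribution function $H(\cdot/\tau(2^j))$ with probability $\min\{1,\mu(2^j)\}$, and is zero otherwise.

\subsection{Regularity properties}

We write $\PP_{f_0}$ and $\E_{f_0}$ for probability and expectation in model \eqref{eq:model}. The following theorem is in the spirit of the known results quoted above, and serves as the benchmark.

\begin{theorem}\label{th:owt}
Let Assumption H hold, $1\le p,q\le\infty$ and $(1/p-1/2)_+<s<s_0$. Then $\Pi^{\rm o}$ is a probability measure on $X^s_{p,q}$ with full support. For every $f_0\in X^s_{p,q}$ and $\epsilon>0$,
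\[
\lim_{n\to\infty}\E_{f_0}\Pi^{\rm o}\big(\|f-f_0\|_{B^s_{p,q}}>\epsilon\mid Y\big)=0 .
\]
\end{theorem}

\section{Continuous wavelet transform}\label{sec:cwt}

\subsection{Probabilistic model}

The \emph{overcomplete prior} $\Pi$ is the law of
\begin{equation}\label{eq:prior}
f=\sum_ku_k\phi_{j_0k}+\sum_{\lambda\in\mathcal S}\omega_\lambda\psi_\lambda .
\end{equation}
Here $\mathcal S$ is a Poisson process on $[a_0,\infty)\times\T$ with intensity $\mu(a)\,da\,db$. Given $\mathcal S$, the coefficients are independent, $u_k\sim N(0,1)$, and $\omega_{(a,b)}$ has distribution function $H(\cdot/\tau(a))$. This is the model of \cite{ASS00,Boch}, completed by a prior on the scaling coefficients. It does not depend on $n$. The number of atoms is infinite if $\beta\le1$ and has finite mean if $\beta>1$.

\subsection{Regularity properties}

Put $s_*=(\alpha-1)/2+1/p$. We need one of the following two conditions, each of which comes with a constant $\theta_0$.
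\begin{enumerate}
\item[(a)] \emph{Polynomial tails:} $h(x)\ge c(1+|x|)^{-C}$ for some $c,C>0$. Put $\theta_0=\min\{1,2(s_0-s)\}$.
\item[(b)] \emph{Finitely many atoms:} $\beta>1$ and $s>s_*$. Put $\theta_0=\min\{1,2(s_0-s),(s-s_*)/(N+\delta_p-s_*)\}$.
\end{enumerate}

\begin{theorem}\label{th:cwt}
Let Assumption H hold, $1\le p,q\le\infty$, $p\ne2$ and $(1/p-1/2)_+<s<s_0$. Assume (a) or (b). Then $\Pi$ is a probability measure on $X^s_{p,q}$ with full support, and the following holds for every $f_0$ in a residual subset of $X^s_{p,q}$. For each $t>0$ with $s-\theta_0\delta_p<t\le s$, there is $c>0$ such that
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\E_{f_0}\Pi\big(\|f\|_{B^t_{p,\infty}}>n^c\mid Y\big)=1 .
\end{equation}
The same holds with $\|f^{(m)}\|_p$ in place of $\|f\|_{B^t_{p,\infty}}$, for each integer $m\ge0$ with $s-\theta_0\delta_p<m<s$.
\end{theorem}

Thus the posterior is consistent in $B^s_{p,q}$ only on a meagre subset of the support of the prior. The case $p=\infty$ has the following consequences.

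\begin{corollary}\label{cor:sup}
Let Assumption H hold, with $s_0>0$.
\begin{enumerate}
\item Assume either (a), or $\beta>1$ and $\alpha<1$. For all sufficiently small $s>0$, there is $c>0$ such that
\[
\limsup_{n\to\infty}\E_{f_0}\Pi\big(\|f\|_\infty>n^c\mid Y\big)=1
\]
for every $f_0$ in a residual subset of $X^s_{\infty,\infty}$. This also holds on a residual subset of $C(\T)$. Under (a), it suffices that $s<\delta_\infty\min\{1,2(s_0-s)\}$.
\item Assume (a), $0<s<s_0$ and $s(P(2)-2P_\infty)<\delta_\infty$. There is $c>0$ such that, for every $f_0$ in a residual subset of $X^s_{\infty,\infty}$,
\[
\limsup_{n\to\infty}\E_{f_0}\Pi\big(\|f-f_0\|_\infty>n^{-s/(2s+1)+c}\mid Y\big)=1 .
\]
\end{enumerate}
\end{corollary}

In part 2 the posterior misses the minimax rate $(\log n/n)^{s/(2s+1)}$ by a power of $n$.

\subsection{Examples}

\begin{example}
Let $N=2$, so that $Q_0,Q_1=(1\pm\sqrt3)/2$ and we may take $r=0.55$. Then $P(p)=\log_2(|Q_0|^p+|Q_1|^p)$, and
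\[
\delta_\infty=\tfrac{2-\sqrt3}{4}\log_2(2+\sqrt3)\approx0.127,\qquad P(2)-2P_\infty\approx0.100 .
\]
Take $H=t_3$, $\alpha=3$ and $\beta=1/2$. Then $s_0=0.55$, and draws from both priors are H\"older continuous of every order below $0.55$. For generic $f_0\in X^s_{\infty,\infty}$, the overcomplete posterior misses the minimax rate in the supremum norm for every $s<0.55$. For $s\le0.11$ it is inconsistent in that norm. The orthogonal posterior is consistent in all these cases.
\end{example}

\begin{example}
Let $H$ be normal, $\alpha=0$ and $\beta=2$. A draw from $\Pi$ is a finite sum of atoms, and so is as smooth as $\psi$. Theorem~\ref{th:cwt} applies with $p=\infty$ and every $s\in(0,r)$. If $m<r$ is an integer and $s$ is slightly larger than $m$, the posterior for $f^{(m)}$ is inconsistent in the supremum norm at generic $f_0\in X^s_{\infty,\infty}$.
\end{example}

\section{Discussion}\label{sec:disc}

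The almost sure regularity of a prior, even together with its support, does not determine the regularity of the posterior. The posterior depends also on events of polynomially small prior probability. In a basis, such an event can change boundedly many coefficients by an exceptional amount. In the overcomplete dictionary it can create a fine pattern over a long interval, and the posterior then completes the parts of the pattern that the data do not determine.

Our results do not contradict consistency in $L^2$, and they concern generic functions along subsequences of sample sizes. We have not treated $p=2$, light tails with $\beta\le1$, spline or band-limited wavelets, or regression at discrete design points. We do not claim that the loss $\theta_0\delta_p$ is the largest possible.

\appendix

\section{Properties of Daubechies wavelets}

We write $A\lesssim B$ for $A\le CB$, and $\nabla_yf=f-f(\cdot-y)$. The product
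\[
\Phi(\xi)=\prod_{j\ge1}Q(e(2^{-j}\xi))
\]
is the Fourier transform of a distribution $u$ supported in $[0,N-1]$. It satisfies
\begin{equation}\label{eq:u}
\phi^{(N)}=\nabla_1^Nu,\qquad u=2^j\sum_kc_{j,k}\,u(2^j\cdot-k).
\end{equation}
Hence $\psi^{(N)}=\sum_kE_k\,u(2\cdot-k)$, where $E(z)=\sum E_kz^k$ is a nonzero polynomial of degree at most $3N-1$.

By \eqref{eq:g}, $g(0)=1$, $g>1$ off $\Z$, and
\begin{equation}\label{eq:ends}
0<|Q_0Q_{N-1}|=4^{-(N-1)}\tbinom{2N-2}{N-1}\le\tfrac12 .
\end{equation}
The orthogonality relation for the filter implies that $Q(z)$ and $Q(-z)$ are coprime.

Identify $\R^{N-1}$ with the polynomials of degree at most $N-2$, and define matrices $T_0,T_1$ by
\[
Q(z)v(z)=(T_0v)(z^2)+z\,(T_1v)(z^2).
\]
For a binary word $w$ let $T_w=T_{w_1}\cdots T_{w_j}$. The vectors $T_w1$ with $|w|=j$ are the subsequences of $c_j$ along the residue classes modulo $2^j$. Let $U=(u(\cdot+l))_{l=0}^{N-2}$. By \eqref{eq:u},
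\begin{equation}\label{eq:U}
U((y+i)/2)=2T_iU(y)\quad\text{on }0<y<1,\qquad i=0,1 .
\end{equation}
Finally put $V_j(p)=2^{j(1-1/p)}\|c_j\|_p$. Since $\sum_kc_{j,k}=1$, we have $V_j(p)\gtrsim1$ for $p\ge1$.

\begin{lemma}\label{lem:mat}
The matrices $T_0,T_1$ are invertible and have no common invariant subspace other than $0$ and $\R^{N-1}$. For $0<p\le\infty$,
\begin{equation}\label{eq:cT}
\|c_j\|_p\asymp\big\|(\|T_w\|)_{|w|=j}\big\|_p\asymp\|c_{j+1}\|_p .
\end{equation}
The function $P$ is differentiable and strictly convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
If $T_iv=0$, then $Q(z)v(z)=\pm Q(-z)v(-z)$. So $Q(-z)$ divides $v$, and $v=0$.

Let $\mathbf v$ be a column of $k\ge1$ polynomials forming a basis of an invariant subspace. Then $Q(z)\mathbf v(z)=A(z)\mathbf v(z^2)$, where $A(z)=A_0+zA_1$ and $\det A$ has degree $k$. Let $D$ be the greatest common divisor of the entries of $\mathbf v$. Then $D(z^2)$ divides $Q(z)D(z)$, and $D(0)\ne0$ because $Q_0\ne0$. Every root of $D$ has a square root that is again a root of $D$, because $Q(z)$ and $Q(-z)$ are coprime. So all roots lie on the unit circle. There $Q\ne0$, so both square roots are roots of $D$, and a single root would produce infinitely many. Thus $D$ is constant. Multiplying by the adjugate of $A$ shows that $Q$ divides $\det A$. Hence $k\ge N-1$.

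The vectors $T_w1$ with $|w|\le N$ therefore span $\R^{N-1}$. This and the trivial bound $\|c_{j+1}\|_p\lesssim\|c_j\|_p$ give the first relation in \eqref{eq:cT}. Invertibility gives the second.

So $P$ is the pressure of an irreducible pair of matrices. By \cite[Proposition 1.2]{FK}, it is differentiable, and for each $p>0$ there is a unique equilibrium state, which gives a word $w$ of length $j$ mass $\asymp2^{-jP(p)}\|T_w\|^p$. Suppose that the convex function $P$ is affine on an interval. By the variational principle, the equilibrium state at its midpoint is also the equilibrium state at its ends. Hence $\|T_w\|\asymp\rho^{|w|}$ for some $\rho>0$, and $P(2)=\log_2(2\rho^2)$.

An irreducible set of invertible matrices whose products have norms bounded above and below is orthogonal in some basis \cite[Corollary 1]{PV}; compare \cite{Mor}. We apply this to $T_0/\rho$ and $T_1/\rho$. Since $Q_0$ is an eigenvalue of $T_0$ and $Q_{N-1}$ is an eigenvalue of $T_1$, \eqref{eq:ends} gives $\rho^2\le1/2$, so $P(2)\le0$. But Parseval's identity and Jensen's inequality give $P(2)\ge\int_0^1\log_2g>0$.
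\end{proof}

Put $G_j(x)=\prod_{i<j}g(2^ix)$, $Z_j=\int_0^1G_j=\|c_j\|_2^2$ and $g_j=G_j/Z_j$. As $\log g$ is Lipschitz, $g_j(x)\asymp g_j(y)$ when $|x-y|\lesssim2^{-j}$. Integrating $G_{m+l}(x)=G_m(x)G_l(2^mx)$ over intervals of length $2^{-m}$ gives $Z_{m+l}\asymp Z_mZ_l$. Therefore
\begin{equation}\label{eq:gibbs}
g_{m+l}(x)\asymp g_m(x)g_l(2^mx),\qquad \int_Ig_{m+l}\asymp2^{-m}g_m(x)\quad\text{if }x\in I,\ |I|\asymp2^{-m}.
\end{equation}
Also $|\Phi(2^jx)|^2=G_j(x)|\Phi(x)|^2$ and $g_m(0)\le1$. So for each fixed $\kappa>0$ and large $j$,
\begin{equation}\label{eq:Phi2}
\int_{|\xi|\le\kappa2^j}|\Phi|^2\asymp_\kappa V_j(2)^2,
\end{equation}
and the constant in the upper bound is $O(\kappa)$ as $\kappa\to0$.

The $j$th factor of $\Phi(\xi+v)/\Phi(\xi)$ is bounded above and below in modulus. It equals $1+O(2^{-j}|v|)$, and it is $1$ if $v\in2^j\Z$. Hence, uniformly in $\xi\in\R$ and integers $m\ge0$,
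\begin{equation}\label{eq:shift}
|\Phi(\xi+v)|\lesssim(1+|v|)^C|\Phi(\xi)|,\qquad|\Phi(\xi+2^m)|\asymp|\Phi(\xi)| .
\end{equation}
The first bound holds for the partial products too. Writing the Fourier transform of a product as a convolution, we obtain, for $\Theta\in C_c^\infty(\R;\R^{N-1})$,
\begin{equation}\label{eq:R}
\widehat{\Theta^{\top}U}=R_\Theta\,\Phi .
\end{equation}
Here $R_\Theta$ is a uniform limit, as $m\to\infty$, of continuous $2^m$-periodic functions. The map $\Theta\mapsto R_\Theta$ is continuous into $L^\infty$.

\begin{lemma}\label{lem:indep}
If $A$ is a nonzero vector of polynomials and $m\ge0$, then $A^\top U^{(m)}$ does not vanish on any open subinterval of $(0,1)$.
\end{lemma}

\begin{proof}
Suppose first that $U^{(m)}=0$ on $(0,1)$. Then $u^{(m)}$ is supported on $\Z$, so $\xi^m\Phi(\xi)=\sum_i\xi^it_i(\xi)$ with $1$-periodic trigonometric polynomials $t_i$. By \eqref{eq:shift}, $t_i=0$ for $i>m$, so $\Phi$ is bounded. This contradicts $|\Phi(2^l/3)|^2=g(1/3)^l|\Phi(1/3)|^2\to\infty$. By \eqref{eq:U} and invertibility, $U^{(m)}$ therefore vanishes on no subinterval of $(0,1)$.

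If the lemma fails, we may assume by \eqref{eq:U} that $A^\top U^{(m)}=0$ on all of $(0,1)$. Let $k=\deg A$, and consider all such annihilators of degree at most $k$. By \eqref{eq:U}, their coefficients of $y^k$ form a nonzero subspace invariant under $T_0^\top$ and $T_1^\top$. By Lemma~\ref{lem:mat}, it is the whole space. So there are $N-1$ annihilators whose determinant $D$ is a nonzero polynomial. Then $DU^{(m)}=0$ on $(0,1)$, and $U^{(m)}$ vanishes on a subinterval. This is a contradiction.
\end{proof}

The next lemma says that different dilates of $\Phi$ live on different frequencies.

\begin{lemma}\label{lem:sing}
Let $\varrho_j\to\varrho>0$. Assume that $\varrho\notin2^{\Z}$, or that $\varrho=1$ and $2^j|\varrho_j-1|\to\infty$. Then for each integer $B\ge1$,
\[
\int_{-B}^B\sqrt{g_j(x)g_j(\varrho_jx)}\,dx\to0 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be a vague limit point of the measures $g_j\,dx$. By \eqref{eq:gibbs}, $\nu(I)\asymp2^{-m}g_m(x)$ if $x\in I$ and $|I|\asymp2^{-m}$, so $\nu$ is doubling. Let $\mathcal Tx=\varrho x+b$. If $\nu\perp\nu\circ\mathcal T$, the Hellinger sums over dyadic partitions tend to zero, that is,
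\begin{equation}\label{eq:hell}
\int_{-B}^B\sqrt{g_m(x)g_m(\mathcal Tx)}\,dx\to0\qquad(m\to\infty).
\end{equation}

\emph{1. Singularity.} Suppose that $\nu$ and $\nu\circ\mathcal T$ are not mutually singular. By Lebesgue differentiation, there are $x$ and $D\in(0,\infty)$ such that $|\nu\circ\mathcal T-D\nu|(I)=o(\nu(I))$ for balls $I$ shrinking to their centre $x$. Fix $t\in\R$ and $l\ge0$, and put $y=x+2^{-m}t$. By doubling, $g_{m+l}(\mathcal Ty)\asymp Dg_{m+l}(y)$ for large $m$. Divide this by the case $l=0$ and use \eqref{eq:gibbs}. For every limit point $(x',x'')$ of $(2^mx,2^m\mathcal Tx)$ modulo $1$, we get
\begin{equation}\label{eq:tangent}
g_l(x''+\varrho t)\asymp g_l(x'+t)\qquad(t\in\R,\ l\ge0),
\end{equation}
with constants depending only on $\varrho$.

The right side has period $1$ in $t$ and the left side has period $1/\varrho$. Hence $G_l(\varrho)\asymp G_l(0)=1\asymp G_l(1/\varrho)$. Since $g>1$ off $\Z$, the sequence $G_l(y)$ is bounded only if $y$ is a dyadic rational. So $\varrho$ and $1/\varrho$ are both dyadic rationals, and $\varrho\in2^\Z$. This proves \eqref{eq:hell} for $\varrho\notin2^\Z$.

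If $\varrho=1$, then \eqref{eq:tangent} gives $\sup_lG_l(b')\le C$ for every limit point $b'$ of $2^mb$ modulo $1$. As $G_l(1/3)\to\infty$, the orbit $2^mb$ eventually avoids a fixed neighbourhood of $1/3$. The set of such $b$ is a countable union of porous sets, so it is null for every doubling measure. For all other $b$, \eqref{eq:hell} holds.

\emph{2. Conclusion.} By \eqref{eq:gibbs} and the Cauchy--Schwarz inequality on intervals of length $2^{-m}$, for $m\le j$ the integral in the lemma is
\begin{equation}\label{eq:coarse}
\lesssim\int_{-B}^B\sqrt{g_m(x)g_m(\varrho_jx)}\,dx .
\end{equation}
If $\varrho\notin2^\Z$, let $j\to\infty$ and then $m\to\infty$.

If $\varrho=1$, write $\varrho_j=1+2^{-k}v_j$ with $1\le|v_j|<2$, so that $k\to\infty$ and $j-k\to\infty$. We may assume $v_j\to v$. Use \eqref{eq:coarse} at level $k+m$. By \eqref{eq:gibbs}, the integrand is comparable to $g_k(x)\{g_m(2^kx)g_m(2^kx+v_jx)\}^{1/2}$. Integrating over intervals of length $2^{-k}$, we bound the upper limit by a constant times
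\[
\int_{-B}^B\Big(\int_0^1\sqrt{g_m(y)g_m(y+vx)}\,dy\Big)\,\nu(dx).
\]
The inner integral is at most $1$. By step 1, it tends to zero as $m\to\infty$ for $\nu$-almost every $x$.
\end{proof}

We now introduce the oscillating function described in the introduction,
\[
F_M=\nabla_{2^{-M}}^N\psi .
\]
Let $\tilde c_M$ be the coefficient sequence of $E(z^{2^{M-1}})\prod_{i=0}^{M-2}Q(z^{2^i})$. By \eqref{eq:u},
\begin{equation}\label{eq:F}
\psi^{(N)}=2^{M-1}\sum_k\tilde c_{M,k}\,u(2^M\cdot-k),\qquad
F_M=2^{M-1-MN}\sum_k\tilde c_{M,k}\,\phi(2^M\cdot-k).
\end{equation}
Multiplication by $E$ is injective, so $\|\tilde c_M\|_p\asymp\|c_M\|_p$. The translates of $\phi$ are stable in $L^p$, and therefore
\begin{equation}\label{eq:Fnorm}
\|F_M\|_p\asymp2^{-MN}V_M(p)\qquad(1\le p\le\infty).
\end{equation}

\begin{lemma}\label{lem:clip}
Let $1\le p\le\infty$, $p\ne2$ and $\delta<\delta_p$. There is $\eta>0$ such that, for large $M$, some partial sum $F_M^\circ$ of the expansion of $F_M$ in \eqref{eq:F} satisfies
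\[
\|F_M^\circ\|_p\le2^{-\delta M}\|F_M\|_p,\qquad\|F_M-F_M^\circ\|_2\le2^{-3\eta M}\|F_M\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda=2^{\kappa M}$. If $p>2$, take $\kappa$ slightly larger than $P'(2)$ and keep the coefficients of modulus at most $\Lambda$. If $p<2$, take $\kappa$ slightly smaller than $P'(2)$ and keep those of modulus larger than $\Lambda$.

The kept coefficients have $\ell^p$ norm at most $(\Lambda^{p-2}\|\tilde c_M\|_2^2)^{1/p}$, or at most $\Lambda$ if $p=\infty$. This gives the first bound. For $p'$ between $2$ and $p$, the removed coefficients have sum of squares at most
\[
\Lambda^{2-p'}\|\tilde c_M\|_{p'}^{p'}=2^{M(P(p')-(p'-2)\kappa+o(1))}.
\]
For $p'$ close to $2$ we have $P(p')-(p'-2)\kappa<P(2)$. This gives the second bound.
\end{proof}

\section{Sums of a bounded number of atoms}

Fix a smooth probability density $\vartheta$ supported in $[-1/8,1/8]$, so that $\hat\vartheta\ne0$ on $[-1,1]$. Let $S_j$ be convolution with $2^j\vartheta(2^j\cdot)$, and put $\Delta_jf=2^{-jN}S_jf^{(N)}$. Let $\Omega=(-1,2N)$.

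\begin{proposition}\label{prop:rigid}
Fix $K\ge1$, $\eta>0$ and $1\le p\le\infty$. There is $c>0$ such that the following holds for all large $M$. Let $d=\sum_{i=1}^Kw_i\psi(a_i\cdot-b_i)$, with $a_i>0$, $b_i\in\R$ and $|w_i|\le2^{KM}$. If
\begin{equation}\label{eq:small}
\max_{M\le j\le2M}\|\Delta_jd\|_{L^2(\Omega)}\le2^{-\eta M}\|F_M\|_2,
\end{equation}
then $\|\Delta_M(F_M+d)\|_{L^p(\Omega)}\ge c\|F_M\|_p$.
\end{proposition}

No separation of the atoms is assumed. The proof uses one upper and one lower bound. Let $a$ lie in a compact subset of $(0,\infty)$, let $k\ge0$ be fixed, and let $\Theta$ be smooth. Then
\begin{equation}\label{eq:upper}
\big\|S_j\big[\Theta^\top U^{(k)}(a\cdot-b)\big]\big\|_p\lesssim2^{jk}V_j(p)\,\|\Theta\|_{C^m},
\end{equation}
where $m=m(k)$ and the last norm is taken near the support of $U(a\cdot-b)$. To see this, expand $u$ by \eqref{eq:u} at level $j$. Since $u$ has finite order, the $l$th term contributes a function of size $O(2^{j(k+1)}|c_{j,l}|\|\Theta\|_{C^m})$. These functions are supported in intervals of length $O(2^{-j})$ with bounded overlap. For a fixed $\chi\in C_c^\infty$, the same argument bounds the commutator $\chi S_j-S_j\chi$ in place of $S_j$, with an extra factor $2^{-j}$.

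In the lower bound, all parameters depend on $j$, which may run through a subsequence. Stars denote limits as $j\to\infty$.

\begin{lemma}\label{lem:riesz}
For $\iota$ in a finite set, let $a_\iota\to a_\iota^*>0$, $b_\iota\to b_\iota^*$, and $\Theta_\iota\to\Theta_\iota^*$ in $C_c^\infty(\R;\R^{N-1})$. Suppose that each pair $\iota\ne\iota'$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $a_\iota^*/a_{\iota'}^*\notin2^\Z$;
\item[(ii)] $a_\iota^*=a_{\iota'}^*$ and $2^j|a_\iota-a_{\iota'}|\to\infty$;
\item[(iii)] $a_\iota=a_{\iota'}$ for all $j$, and $b_\iota^*-b_{\iota'}^*$ is not a dyadic rational;
\item[(iv)] $a_\iota=a_{\iota'}$ for all $j$, $b_\iota^*=b_{\iota'}^*$ and $2^j|b_\iota-b_{\iota'}|\to\infty$.
\end{enumerate}
Let $\Gamma=\sum_\iota\Theta_\iota^\top U(a_\iota\cdot-b_\iota)$, and suppose that at least one summand has a nonzero limit. Then for some $\kappa>0$ and all large $j$,
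\[
\int_{\kappa2^j\le|\xi|\le2^j}|\hat\Gamma|^2\gtrsim V_j(2)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:R}, the $\iota$th summand has Fourier transform
\[
a_\iota^{-1}e(b_\iota\xi/a_\iota)\,(R_\iota+o(1))(\xi/a_\iota)\,\Phi(\xi/a_\iota).
\]
Here $o(1)$ is uniform, $R_\iota$ does not depend on $j$ and is as in \eqref{eq:R}, and $R_{\iota_0}\not\equiv0$ for some $\iota_0$. By the remark after \eqref{eq:Phi2}, it suffices to prove the bound for the integral over $|\xi|\le2^j$. By Lemma~\ref{lem:sing}, the cross terms from pairs of type (i) or (ii) are $o(V_j(2)^2)$. So we may keep only the terms with $a_\iota=a_{\iota_0}$. After a change of variable, we must show that
\[
\int_{|\xi|\le\kappa'2^j}|\Xi\,\Phi|^2\gtrsim V_j(2)^2,\qquad \Xi(\xi)=\sum_\iota e(b_\iota\xi)R_\iota(\xi),
\]
for each fixed $\kappa'>0$.

For each $\iota\ne\iota_0$, choose integers $m=m_\iota(j)$ such that $m\to\infty$, $j-m\to\infty$, and $2^m(b_\iota-b_{\iota_0})$ is at distance at least $1/5$ from $\Z$. In case (iv), take $2^m|b_\iota-b_{\iota_0}|\in[1/4,1/2)$. In case (iii), the limit is at distance at least $1/4$ from $\Z$ after multiplication by $2^m$ for infinitely many $m$, and we let $m$ run slowly through these values. Consider the operator
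\[
\Xi\mapsto\Xi(\cdot+2^m)-e(2^mb_\iota)\,\Xi .
\]
By \eqref{eq:shift}, it is bounded in $L^2(|\Phi|^2d\xi)$, uniformly in $j$, if we halve the interval of integration. Since $R_{\iota'}(\cdot+2^m)-R_{\iota'}\to0$ uniformly, it multiplies the term $\iota'$ by $e(2^mb_{\iota'})-e(2^mb_\iota)$, up to a uniform error $o(1)$. This factor is $0$ for $\iota'=\iota$, and has modulus at least $1$ for $\iota'=\iota_0$.

Apply these operators for all $\iota\ne\iota_0$. The result has modulus at least $|R_{\iota_0}|-o(1)$. As $R_{\iota_0}$ is a nonzero uniform limit of periodic functions, its modulus is bounded below on a periodic union of intervals. By \eqref{eq:shift}, this union carries a fixed proportion of the integral \eqref{eq:Phi2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Suppose that, along a sequence $M\to\infty$, there are $d$ satisfying \eqref{eq:small} with $\|\Delta_M(F_M+d)\|_{L^p(\Omega)}=o(\|F_M\|_p)$. We pass to subsequences freely.

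\emph{1. Local form of $d$.} We may assume that for each $i$ either $a_i\to\infty$ or $a_i$ is bounded. In the first case the support of the atom shrinks to a point or leaves $\Omega$. In the second case we expand its $N$th derivative by \eqref{eq:F}, at the smallest level $m\ge1$ with $2^ma_i\ge1$. The coefficients are $O(|w_i|)$, because $2^{-mN}V_m(\infty)\asymp\|F_m\|_\infty\lesssim1$, and boundedly many terms meet $\Omega$. So, on compact subsets of $\Omega$ that avoid a certain finite set, $d^{(N)}$ is a sum of boundedly many terms $w\,u(a\cdot-b)$. In these, $|w|\lesssim2^{KM}$ and $(a,b)\to(a^*,b^*)$ with $a^*>0$.

Call $x_0\in\Omega$ \emph{regular} if it lies outside the finite set and none of the numbers $a^*x_0-b^*$ is a dyadic rational. All but countably many points are regular. On a fixed interval around a regular point, we have, with new parameters,
\begin{equation}\label{eq:local}
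d^{(N)}=\sum_iv_i^\top U(a_i\cdot-b_i),\qquad|v_i|\lesssim2^{KM},\qquad a_i^*x_0-b_i^*\in(0,1).
\end{equation}
By \eqref{eq:U}, after shrinking the interval, we may double any $a_i$ and keep this form. Doing so finitely often, we first arrange that two limits $a_i^*$ are equal whenever their ratio is in $2^\Z$. We then double all $a_i$ together, until every dyadic rational difference $b_i^*-b_{i'}^*$ with $a_i^*=a_{i'}^*$ has become an integer. By the last condition in \eqref{eq:local}, that integer is $0$.

Let $I$ be a smaller open interval around $x_0$, on which all $a_i^*x-b_i^*$ stay in $(0,1)$. In steps 2 and 3 we show that, along a subsequence,
\begin{equation}\label{eq:claim}
\|\Delta_Md\|_{L^p(I)}=o(\|F_M\|_p).
\end{equation}

\emph{2. Clusters.} We may assume that all the exponents $-M^{-1}\log_2|a_i-a_{i'}|$ and $-M^{-1}\log_2|b_i-b_{i'}|$ converge in $[0,\infty]$. Choose $\gamma_0\in(1,2)$ smaller than every limit that exceeds $1$, and put $\gamma_1=(1+\gamma_0)/2$. The relation ``the limit exceeds $1$'' is an equivalence relation on the $a_i$, and also on the $b_i$. Choose a representative in each class. A \emph{cluster} $\iota$ consists of all indices $i$ with a given pair $(a_\iota,b_\iota)$ of representatives. If $j=\lfloor\gamma M\rfloor$ with $\gamma>1$, any two clusters satisfy one of (i)--(iv) in Lemma~\ref{lem:riesz}.

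For $i\in\iota$, the affine function $L_i(x)=(a_i-a_\iota)x-(b_i-b_\iota)$ has coefficients $O(2^{-\gamma_0M})$. Apply Taylor's formula at $t=0$ to the distribution $U(a_\iota x-b_\iota+tL_i(x))$. This gives
\[
d^{(N)}=\sum_{k<k_0}\sum_\iota A_{\iota,k}^\top U^{(k)}(a_\iota\cdot-b_\iota)+\mathrm{Rem},\qquad A_{\iota,k}=\frac1{k!}\sum_{i\in\iota}v_iL_i^k .
\]
By \eqref{eq:upper} and the integral form of the remainder,
\[
\|S_j\mathrm{Rem}\|_{p'}\lesssim2^{KM+k_0(j-\gamma_0M)}V_j(p')\le2^{-M}V_j(p')\qquad(j\le\gamma_1M,\ p'\in\{2,p\}),
\]
if the fixed integer $k_0$ is large enough. Let $\|A\|$ be the largest coefficient of a polynomial vector in absolute value, and put
\[
\sigma_j=\max_{\iota,\,k<k_0}2^{jk}\|A_{\iota,k}\| .
\]
By \eqref{eq:upper} and \eqref{eq:Fnorm}, $\|\Delta_Md\|_{L^p(I)}\lesssim(\sigma_M+2^{-M})\|F_M\|_p$. So it suffices to exclude $\sigma_M\gtrsim1$.

\emph{3. One derivative dominates.} Suppose that $\sigma_M\gtrsim1$. We may assume that $M^{-1}\log_2\max_\iota\|A_{\iota,k}\|$ has a limit $\lambda_k\in[-\infty,K]$ for each $k$. At least one limit is finite. For all but finitely many $\gamma\in(1,\gamma_1)$, the maximum of $\lambda_k+\gamma k$ is attained at a single $k$. Fix such a $\gamma$ and this $k$, and put $j=\lfloor\gamma M\rfloor$. Then $\sigma_j\ge\sigma_M\gtrsim1$. We may assume that the polynomials $2^{jk}A_{\iota,k}/\sigma_j$ converge, and their limits are not all zero.

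Fix a nonzero $\chi\in C_c^\infty(I)$. Define $\Gamma$ as in Lemma~\ref{lem:riesz}, with $\Theta_\iota=a_\iota^{-k}\chi\,2^{jk}A_{\iota,k}/\sigma_j$. By Lemma~\ref{lem:indep}, one of its summands has a nonzero limit. By \eqref{eq:upper}, the commutator bound and Leibniz's rule,
\[
\big\|\sigma_j^{-1}\chi S_jd^{(N)}-2^{-jk}S_j\Gamma^{(k)}\big\|_2=o(V_j(2)).
\]
The operator $\Gamma\mapsto2^{-jk}S_j\Gamma^{(k)}$ has multiplier $(2\pi i\xi2^{-j})^k\hat\vartheta(\xi2^{-j})$, whose modulus is bounded below on $\kappa2^j\le|\xi|\le2^j$. Lemma~\ref{lem:riesz}, \eqref{eq:small} and \eqref{eq:Fnorm} now give
\[
\sigma_jV_j(2)\lesssim2^{jN}\|\Delta_jd\|_{L^2(\Omega)}\lesssim2^{(j-M)N-\eta M}V_M(2).
\]
By \eqref{eq:cT}, $\sigma_j\lesssim C^{j-M}2^{-\eta M}$, where $C$ depends only on the wavelet. If $\gamma$ was chosen close enough to $1$, this tends to zero. The contradiction proves \eqref{eq:claim}.

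\emph{4. Lower bound for $F_M$.} Choose $y_0\in(0,1)$ such that the points $(y_0+l)/2$, $0\le l\le4N-3$, are all regular. Then there is a dyadic interval $I_0\subset[0,1]$ such that \eqref{eq:claim} holds on $I_1=\bigcup_l(I_0+l)/2$. It remains to show that $\|\Delta_MF_M\|_{L^p(I_1)}\gtrsim\|F_M\|_p$.

Let $\varkappa=\nabla_1^N\vartheta$ and $\varkappa_m=2^m\varkappa(2^m\cdot)$, so that $\Delta_MF_M=2^{-MN}\varkappa_M*\psi^{(N)}$. On $(0,1)$, the vector $(\psi^{(N)}((y+l)/2))_l$ equals $\mathbf EU(y)$, where $\mathbf E$ is the injective matrix of multiplication by $E$. As $m\to\infty$, $2^{mN}\varkappa_m*U\to U^{(N)}$. By Lemma~\ref{lem:indep}, we can fix $m$ such that $\varkappa_m$ is supported in $(-1/4,1/4)$ and the components of $\varkappa_m*U$ are linearly independent on $[1/4,3/4]$.

Let $k=M-1-m$, and consider the dyadic interval with binary word $w$ of length $k$. On its middle half, \eqref{eq:U} gives
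\[
(\varkappa_{M-1}*U)(y)=2^kT_w(\varkappa_m*U)(y'),
\]
where $y'\in[1/4,3/4]$ is the rescaled variable. So the $L^p$ norm of $\mathbf E\varkappa_{M-1}*U$ there is $\asymp2^{k(1-1/p)}\|T_w\|$. Now combine the intervals contained in $I_0$. Their words have a fixed prefix, whose matrix is invertible. By \eqref{eq:cT} and \eqref{eq:Fnorm},
\[
\|\Delta_MF_M\|_{L^p(I_1)}\gtrsim2^{-MN}V_M(p)\asymp\|F_M\|_p .
\]
Together with \eqref{eq:claim}, this contradicts our initial assumption.
\end{proof}

\section{Proof of Theorem \ref{th:owt}}

Fix $s_1\in(s,s_0)$. By the definition of $s_0$, there is $\ell'\in(0,\ell]$ such that
\begin{equation}\label{eq:kappa}
\kappa_0:=\beta+\ell'\big((\alpha-1)/2-s_1\big)-1>0 .
\end{equation}
Also $1-H(x)\lesssim x^{-\ell'}$ for all $x>0$. With $x_j=2^{-j(s_1+1/2)}$, it follows that
\begin{equation}\label{eq:ptail}
\Pi^{\rm o}(|w_{jk}|>x_j)\lesssim2^{-j(1+\kappa_0)} .
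\end{equation}
By the Borel--Cantelli lemma, $f\in C^{s_1}\subset X^s_{p,q}$ almost surely. The support is full because the coefficients are independent, each has full support, and the tail of the series tends to zero.

Fix $(j,k)$. Let $w^0$ be the true coefficient, $y\sim N(w^0,1/n)$ its observation, and $w'$ a posterior draw. We claim that, uniformly in $n$ and $w^0$, for large $j$,
\begin{equation}\label{eq:coord}
\PP_{w^0}\big(|w'|>C(|w^0|+\sqrt j\,x_j)\big)\lesssim2^{-j(1+\kappa_0/2)} .
\end{equation}
Since $h$ is non-increasing in $|x|$, the posterior law of $\sqrt n(|w'|-|y|)$, given $|w'|>|y|$, is stochastically smaller than the half-normal law. Hence $|w'|\le|w^0|+C_1\sqrt{j/n}$, except with probability $O(2^{-j(1+\kappa_0)})$. This proves \eqref{eq:coord} if $n^{-1/2}\le x_j$ or $|w^0|>c\sqrt{j/n}$, for any fixed $c>0$.

In the remaining case, note that the prior average of $\PP_w(|w'|>x_j)$ over $w$ is the left side of \eqref{eq:ptail}. So there is $w^1\in[-x_j,x_j]$ with $\PP_{w^1}(|w'|>x_j)\lesssim2^{-j(1+\kappa_0)}$. Now $\sqrt n|w^0-w^1|\le c\sqrt j+1$. H\"older's inequality gives, for $0<\varepsilon<1$,
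\[
\PP_{w^0}(|w'|>x_j)\le\PP_{w^1}(|w'|>x_j)^{1-\varepsilon}\exp\{(c\sqrt j+1)^2/(2\varepsilon)\}.
\]
Taking $\varepsilon$ small and then $c$ small proves \eqref{eq:coord}.

Sum \eqref{eq:coord} over $k$ and $j\ge j_1$. Except with probability $O(2^{-j_1\kappa_0/2})$, the norm of the part of $f-f_0$ at levels $j\ge j_1$ is at most a constant times the norm of the same part of $f_0$, plus $C\sum_{j\ge j_1}\sqrt j\,2^{-j(s_1-s)}$. This tends to zero as $j_1\to\infty$, uniformly in $n$. Each of the finitely many remaining coefficients has a consistent posterior, since its prior has full support. \qed

\section{Proofs for the continuous wavelet transform}\label{app:cwt}

On $\T$, the operator $\Delta_j$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta_jf\|_p\lesssim2^{-jt}\|f\|_{B^t_{p,\infty}}\quad(0<t<N),\qquad
\|\Delta_jf\|_p\lesssim2^{-jm}\|f^{(m)}\|_p\quad(0\le m\le N).
\end{equation}

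\subsection{Large and small atoms}

Fix $s_1\in(s,s_0)$ and $\varepsilon>0$. Given an integer $J$, call an atom with parameters $(a,b,\omega)$ \emph{large} if $|\omega|>2^{\varepsilon J}a^{-s_1-1/2}$. Let $f^{\rm lg}$ be the sum of the large atoms in \eqref{eq:prior}, and $f^{\rm sm}=f-f^{\rm lg}$. These two functions are independent. Let $\mathcal D_{K,J}$ be the set of sums of at most $K$ terms $\omega\psi_{(a,b)}$ with $a,|\omega|\le2^{KJ}$.

\begin{lemma}\label{lem:prior}
The expected number of large atoms tends to zero as $J\to\infty$. For every $B$ there is $K$ such that, for large $J$, with prior probability at least $1-2^{-BJ}$,
\begin{equation}\label{eq:good1}
f^{\rm lg}\in\mathcal D_{K,J},\qquad\max_{J\le j\le2J}\|\Delta_jf^{\rm sm}\|_\infty\le2^{(2\varepsilon-s_1)J}.
\end{equation}
Moreover, $\Pi$ is a probability measure on $X^s_{p,q}$ with full support.
\end{lemma}

\begin{proof}
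With $\ell'$ and $\kappa_0$ as in \eqref{eq:kappa}, the expected number of atoms with $a\ge A$ and $|\omega|>xa^{-s_1-1/2}$ is $O(x^{-\ell'}A^{-\kappa_0})$. So the number of large atoms is Poisson with mean $O(2^{-\varepsilon\ell'J})$. For large $K$, the probability that $f^{\rm lg}\notin\mathcal D_{K,J}$ is therefore $o(2^{-BJ})$.

Each cell $[2^l,2^{l+1})\times[k2^{-l},(k+1)2^{-l})$ has intensity at most $C_\mu$. By a union bound, except with probability $o(2^{-BJ})$, every such cell contains at most $C_B(l+J)$ atoms and all $|u_k|\le J$. On this event, the sum $f_l$ of the atoms with $a\in[2^l,2^{l+1})$ that are not large satisfies
\[
\|f_l\|_{C^t}\lesssim(l+J)\,2^{\varepsilon J+l(t-s_1)}\qquad(0\le t\le r).
\]
Hence $\|\Delta_jf_l\|_\infty\lesssim(l+J)2^{\varepsilon J-ls_1}\min\{1,2^{(l-j)r}\}$. Summing over $l$ and using $s_1<r$ gives \eqref{eq:good1}.

These bounds also show that \eqref{eq:prior}, summed over increasing scales, converges almost surely in $C^t$ for $t<s_1$, and hence in $X^s_{p,q}$. To obtain full support, fix a finite combination of basis functions, and choose $A$ so large that the atoms with $a>A$ have a small sum with probability at least $1/2$. Independently, with positive probability, the scaling coefficients and the atoms with $a\le A$ approximate the given combination term by term.
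\end{proof}

\subsection{Proof of Theorem \ref{th:cwt}}

Fix $\theta\in(0,\theta_0)$ and $0<\delta<\delta'<\delta_p$. Choose $s_1\in(s+\theta/2,s_0)$, and let $\eta$ be given by Lemma~\ref{lem:clip} for $\delta'$. Decrease $\eta$ and choose $\varepsilon>0$ so that
\begin{equation}\label{eq:par}
\theta/2+2\varepsilon+2\eta<s_1-s .
\end{equation}
For large $J$, put $M=\lfloor\theta J\rfloor$, $L=J-M$ and $\Omega_J=2^{-L}\Omega\subset\T$.

\emph{1. The perturbation.} Let $f_1=wF_M(2^L\cdot)$ and $v_J=wF_M^\circ(2^L\cdot)$, where $w>0$ is determined by
\[
\|f_1\|_p=2^{-sJ+\delta M}.
\]
Both functions are combinations of the $\phi(2^J\cdot-k)$. By Bernstein's inequality and Lemma~\ref{lem:clip},
\[
\|v_J\|_{B^s_{p,q}}\lesssim2^{sJ}\|v_J\|_p\le2^{-(\delta'-\delta)M}\to0 .
\]
Hence $\|f_1\|_2\le2\|v_J\|_2\to0$. Also $\|f_1\|_2\gtrsim2^{-J/2}\|f_1\|_\infty\ge2^{-J/2-sJ}$. We use the sample size
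\[
n=n_J=\big\lceil2^{4\eta M}\|f_1\|_2^{-2}\big\rceil .
\]
Then $\log n\asymp J$, and
\begin{equation}\label{eq:invisible}
\sqrt n\,\|f_1-v_J\|_2\to0 .
\end{equation}
Define
\[
\pi_J(f_0)=\E_{f_0}\Pi\big(\|\Delta_Jf\|_p>J^{-1}2^{-sJ+\delta M}\mid Y\big)\quad\text{at sample size }n_J .
\]
The total variation distance between $\PP_f$ and $\PP_{\tilde f}$ is at most $\sqrt n\|f-\tilde f\|_2$. Therefore
\begin{equation}\label{eq:lip}
|\pi_J(f)-\pi_J(\tilde f)|\le\sqrt{n_J}\,\|f-\tilde f\|_2 .
\end{equation}
Our goal is to prove
\begin{equation}\label{eq:goal}
\int\pi_J(f+v_J)\,\Pi(df)\to1 .
\end{equation}

\emph{2. The prior probability of $f_1$.} We have $f_1=\sum_{i=0}^N\omega_i\psi_{(2^L,\,i2^{-J})}$ with $|\omega_i|\asymp w2^{-L/2}$. Since $\|F_M\|_\infty\lesssim2^{-Mr}$, we get $w\gtrsim2^{(s_1-s)J-Ls_1}$. By \eqref{eq:par}, these $N+1$ atoms are large, by a margin that tends to infinity. Since $\|F_M\|_p\gtrsim2^{-MN}$,
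\[
|\omega_i|/\tau(2^L)\lesssim2^{-sJ+(N+\delta)M+s_*L}.
\]
This ratio is always $2^{O(J)}$. Under (b) it tends to zero, by the choice of $\theta_0$. In both cases, the intensity of the marked Poisson process near the points $(2^L,i2^{-J},\omega_i)$ is at least $2^{-O(J)}$.

Surround these points by cubes of side $2^{-AJ}$. If $A$ is a large constant, the cubes are disjoint and contain only large atoms. Moreover, any choice of one atom from each cube gives a sum within $1/n$ of $f_1$ in $L^2$. Let $\mathcal E_J$ be the event that each cube contains exactly one atom and there are no other large atoms. Then, for some constant $B$,
\[
\Pi(\mathcal E_J)\ge2^{-(B-1)J}.
\]
Let $K$ be given by Lemma~\ref{lem:prior} for this $B$.

\emph{3. A bound on the noise.} Write $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ for the inner product and norm of $L^2(\Omega_J)$, and $\dot W$ for white noise. We claim that, with probability at least $1-2^{-BJ}$,
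\begin{equation}\label{eq:good2}
|\langle\Delta_j\dot W,\Delta_jd\rangle_J|\le J\big(\|\Delta_jd\|_J+n^{-1/2}\big)\quad\text{for all }d\in\mathcal D_{2K,J},\ J\le j\le2J .
\end{equation}
For fixed $d$ and $j$, the inner product is a centred Gaussian variable with standard deviation $O(\|\Delta_jd\|_J)$. So it exceeds $J\|\Delta_jd\|_J$ in modulus with probability $O(e^{-cJ^2})$. For any constant $A'$, the set $\mathcal D_{2K,J}$ has a $2^{-A'J}$-net in $L^2$ with $2^{O(J)}$ elements, and we take a union bound over it. By Markov's inequality, $\max_j\|\Delta_j\dot W\|_2\le2^{(B+3)J}$ except with probability $o(2^{-BJ})$. For large $A'$, this extends the bound from the net to all $d$.

\emph{4. Two draws with the same data.} Draw $f$, with its atoms, from the prior, and draw $Y$ from $\PP_f$. Then draw $f'$, with its atoms, from the posterior given $Y$. The pair $(f',Y)$ has the same law as $(f,Y)$. So $\dot W'=\sqrt n(\dot Y-f')$ is also a white noise. Except with probability $4\cdot2^{-BJ}$, both $(f,\dot W)$ and $(f',\dot W')$ satisfy \eqref{eq:good1} and \eqref{eq:good2}. Conditionally on the event $\mathcal E_J$ for $f$, the exceptional probability is at most $4\cdot2^{-J}$.

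Suppose that all these bounds hold, and put
\[
d=f'^{\rm lg}-f^{\rm lg}=f^{\rm sm}-f'^{\rm sm}+n^{-1/2}(\dot W-\dot W').
\]
Then $d\in\mathcal D_{2K,J}$. Apply $\Delta_j$ to this identity and take the inner product with $\Delta_jd$. For $J\le j\le2J$, we obtain
\[
\|\Delta_jd\|_J\lesssim2^{-L/2}2^{(2\varepsilon-s_1)J}+Jn^{-1/2}\lesssim J2^{-2\eta M}\|f_1\|_2,
\]
where we used \eqref{eq:par} and $\|f_1\|_2\gtrsim2^{-J/2-sJ}$. On $\mathcal E_J$ we have $\|f^{\rm lg}-f_1\|_2\le1/n$. So, for large $J$,
\[
\max_{J\le j\le J+M}\|\Delta_j(f'^{\rm lg}-f_1)\|_J\le2^{-\eta M}\|f_1\|_2 .
\]
Lift to the real line, rescale by $2^L$ and divide by $w$. Near $\Omega$, the function $f'^{\rm lg}-f_1$ becomes a sum of boundedly many dilates and translates of $\psi$, with coefficients $2^{O(M)}$. The last display becomes \eqref{eq:small}. Proposition~\ref{prop:rigid} gives $\|\Delta_Jf'^{\rm lg}\|_p\ge c\|f_1\|_p$. By \eqref{eq:good1},
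\[
\|\Delta_Jf'\|_p\ge c\,2^{-sJ+\delta M}-2^{(2\varepsilon-s_1)J}>J^{-1}2^{-sJ+\delta M}.
\]
We have shown that $\E[\pi_J(f)\mid\mathcal E_J]\to1$.

On $\mathcal E_J$, \eqref{eq:invisible} and \eqref{eq:lip} give $\pi_J(f)=\pi_J(f^{\rm sm}+v_J)+o(1)$. The function $f^{\rm sm}$ is independent of $\mathcal E_J$. Its law is within $o(1)$ of $\Pi$ in total variation, because under the prior there are no large atoms with probability tending to one. This proves \eqref{eq:goal}.

\emph{5. Genericity.} By \eqref{eq:lip}, the sets
\[
O_k=\bigcup_{J\ge k}\{f_0\in X^s_{p,q}:\pi_J(f_0)>1-1/k\}
\]
are open. They are dense: every ball has positive prior probability, so by \eqref{eq:goal} it contains, for large $J$, a function $f$ with $f+v_J\in O_k$, and $v_J\to0$. Hence
\begin{equation}\label{eq:generic}
\limsup_{J\to\infty}\pi_J(f_0)=1
\end{equation}
on the residual set $\bigcap_kO_k$.

By \eqref{eq:Delta}, the event in the definition of $\pi_J$ implies $\|f\|_{B^t_{p,\infty}}\gtrsim J^{-1}2^{(t-s+\theta\delta)J}$. It implies the same bound for $\|f^{(m)}\|_p$, with $t=m$. If $t>s-\theta\delta$, the right side exceeds $n_J^c$ for some $c>0$. Finally, intersect the residual sets for sequences $\theta\uparrow\theta_0$ and $\delta\uparrow\delta_p$. \qed

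\subsection{Proof of Corollary \ref{cor:sup}}

1. Take $p=q=\infty$. If $\beta>1$ and $\alpha<1$, then $s_*<0$, so (b) holds for all $s>0$. In both cases $\theta_0$ stays bounded below as $s\to0$. So $s<\theta_0\delta_\infty$ for small $s$. Fix $\theta<\theta_0$ and $\delta<\delta_\infty$ with $s<\theta\delta$, and use \eqref{eq:generic} and \eqref{eq:Delta} with $m=0$. The sets $O_k$, defined in $C(\T)$ by the same formula, are open by \eqref{eq:lip}. They are dense because $X^s_{\infty,\infty}$ is dense in $C(\T)$.

2. Let $\zeta=P(2)/2-P_\infty$, fix $\theta<\theta_0$, and choose $\delta\in(2s\zeta,\delta_\infty)$. By \eqref{eq:Fnorm},
\[
n_J^{-1/2}\le\|f_1\|_2=2^{-(s+1/2)J+(\delta+\zeta+o(1))M}.
\]
Therefore
\[
n_J^{-s/(2s+1)}\le2^{-sJ+(\delta''+o(1))M},\qquad\delta''=\frac{2s(\delta+\zeta)}{2s+1}<\delta .
\]
Since $\|\Delta_Jf_0\|_\infty\lesssim2^{-sJ}$, the event in the definition of $\pi_J$ implies $\|f-f_0\|_\infty\gtrsim J^{-1}2^{-sJ+\delta M}$. The assertion follows from \eqref{eq:generic}. \qed

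\end{document}
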